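# Dynamical Isometry Without Free Probability: A Short Proof of a Corrected Variance Formula for the Untied MinimalRNN

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Pennington and Schoenholz explained the trainability of a gated recurrent cell, the minimalRNN, through the mean and variance of the squared singular values of its end-to-end Jacobian. Their variance formula rests on an omitted calculation in non-Hermitian free probability. It is false as printed, and we give an elementary proof of the corrected formula. We work at infinite width with untied weights and biases, centered i.i.d. inputs with finite moments, and an i.i.d. initial state at the variance fixed point. One reflection decouples the weights from the gates. Sign symmetry then splits each off-diagonal entry of the Jacobian's Gram matrix into four orthogonal terms. The argument treats Gaussian, orthogonal and other bi-orthogonally invariant weights together, under moment conditions. In this setting the conclusions drawn from the original formula hold: the variance grows linearly with depth at criticality, and at any fixed depth a large gate bias gives dynamical isometry.

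## 1. Introduction

Gated recurrent networks are much easier to train than vanilla ones. One explanation lies in the Jacobian $J$ of the last hidden state with respect to the first. When its singular values concentrate near one, a property called dynamical isometry, typical gradients cross many time steps with little distortion (Saxe et al., 2013; Pennington et al., 2017).

Chen, Pennington and Schoenholz (2018), henceforth CPS, made this explanation quantitative for the minimalRNN. Their paper has no numbered theorem. We take its main result to be its eqs. (12)–(13), which give the first two spectral moments of $JJ^\top$ for untied weights, together with the consequence that gating produces dynamical isometry.

Their eq. (12) cannot be proved literally, because it is false. Some of its errors look typographical. Another is structural: the gate matrices at different times are diagonal in the same basis, so successive Jacobians cannot be treated as free. Section 4 gives counterexamples.

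Our main contribution is a short proof of the corrected statement, Theorem 5. It covers every depth, every value of the hyperparameters and a general weight parameter $s_1$. We use untied parameters, centered independent inputs and a fixed-point initialization, as in the calculations of CPS, and we make the moment conditions explicit. Gaussianity of the pre-activations, and independence of the gates from the weights and the previous state, are proved rather than assumed.

The idea is to follow the diagonal of $JJ^\top$ along with its second moment, since this pair obeys a closed recursion. The tools are Hölder's inequality, the law of large numbers and the fourth moments of a uniform unit vector. No transform, freeness theorem or Weingarten formula is needed.

## 2. Related Work

Mean field signal propagation was developed for deep networks by Poole et al. (2016) and Schoenholz et al. (2017). Pennington et al. (2017; 2018) computed feed-forward Jacobian spectra with the S-transform, assuming freeness. After CPS, Gilboa et al. (2019) obtained two moments of the one-step Jacobian of LSTMs and GRUs in a mean field approximation, and Can et al. (2020) studied its eigenvalues. We know of no complete published proof of the end-to-end formula for the minimalRNN, nor of an earlier correction.

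The feed-forward theory was made rigorous by Pastur (2020) and Yang (2020) for Gaussian weights, and by Collins and Hayase (2021) for orthogonal weights. These works suggest two routes to our theorem. One uses Yang's master theorem for tensor programs. The other decouples the weights, invokes an asymptotic freeness theorem, and evaluates mixed moments. Both rest on a substantial general theorem, which we replace by the direct computations in Lemmas 1 and 4.

Several of our ideas have precedents. Collins and Hayase use the fact that the activations see each weight matrix in only one direction. Lemma 2 is a variant of this idea and of the Householder constructions of Lu (2021). Keeping the diagonal of a random matrix, and not only its trace, is the viewpoint of freeness with amalgamation (Shlyakhtenko, 1996). We use no theorem from these papers.

## 3. Theory and Critical Initialization

We first prove two facts about random weights that are needed even without gates, and then turn to the minimalRNN.

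Throughout, the width $N$ tends to infinity at fixed depth $T$. Write $\tau X=N^{-1}\operatorname{tr}X$, let $\Delta X$ be the diagonal part of $X$, and let $D_{\mathbf y}$ be the diagonal matrix with diagonal $\mathbf y$. Euclidean length is $|\mathbf y|$. For a random matrix put
$$\|X\|_p=\big(\mathbb E\,\tau[(X^\top X)^{p/2}]\big)^{1/p}.$$
Call $X$ *bounded* if $\sup_N\|X\|_p<\infty$ for every finite $p$. Write $X\approx Y$ if both are bounded and $\|X-Y\|_2\to0$. For these purposes vectors count as diagonal matrices, and scalars as multiples of $I$.

Hölder's inequality gives $\|XY\|_p\le\|X\|_{2p}\|Y\|_{2p}$ and $\|X\|_4^4\le\|X\|_2\|X\|_6^3$. Hence sums, products and transposes preserve boundedness and $\approx$. So do $\Delta$ and $\tau$, which are averages of orthogonal conjugations. If $\mathbf y$ has i.i.d. entries from a fixed law with all moments finite, then $\tau D_{\mathbf y}\approx\mathbb Ey_1$ by the law of large numbers.

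### 3.1. Vanilla RNN

Write the recurrent matrix as $\sigma_wW$. We assume the following.

**(W)** The law of $W$ is invariant under left and right multiplication by fixed orthogonal matrices. Moreover $W$ is bounded, $\tau(WW^\top)\approx1$, and $\mathbb E\,\tau[(WW^\top)^2]\to1-s_1$.

This $s_1\le0$ is the S-transform coefficient used by CPS. It equals $-1$ for i.i.d. $\mathcal N(0,1/N)$ entries and $0$ for Haar orthogonal matrices.

A vanilla cell has one-step Jacobian $D_{\mathbf d}W$, where $\mathbf d$ depends on $W$ through its product $W\mathbf h$ with the previous state. We therefore need to know the size of the entries of $WAW^\top$, and to remove the dependence between $\mathbf d$ and $W$.

**Lemma 1 (rows).** *Assume (W), and let $w_i$ be the rows of $W$. The squared length of each row and each column tends to $1$ in $L^2$. For a deterministic vector $\mathbf y$, a deterministic symmetric matrix $A$, and $i\ne j$,*
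$$N\,\mathbb E(w_i\cdot \mathbf y)^2=(1+o(1))\,|\mathbf y|^2,\tag{1}$$
$$\mathbb E(w_i^\top Aw_i-\tau A)^2=o(1)\,\tau(A^2),\tag{2}$$
$$N\,\mathbb E(w_i^\top Aw_j)^2=(1+o(1))\,\tau(A^2)-(1+s_1+o(1))\,(\tau A)^2.\tag{3}$$
*The $o(1)$ terms do not depend on $\mathbf y,A,i,j$.*

*Proof.* A uniform unit vector $\theta$ has $\mathbb E\theta_1^4=3\,\mathbb E\theta_1^2\theta_2^2=3/(N(N+2))$. Diagonalizing $A$ gives
$$\mathbb E(\theta^\top A\theta-\tau A)^2=\tfrac{2}{N+2}\big(\tau(A^2)-(\tau A)^2\big).\tag{4}$$
By left invariance, $|w_i|^2$ has the law of $\theta^\top WW^\top\theta$ with $\theta$ independent of $W$. This tends to $1$ in $L^2$ by (4) and (W). Columns are treated in the same way. By right invariance, $w_i$ has the law of $|w_i|\theta$. This gives (1) and, with (4), gives (2).

For (3), right invariance lets us take $A$ diagonal. The expectation $\mathbb E[W_{ik}W_{jk}W_{il}W_{jl}]$ depends only on whether $k=l$. So the left side of (3) equals $\alpha_N\tau(A^2)+\beta_N(\tau A)^2$ for two numbers $\alpha_N,\beta_N$. We find them by taking $A=I$ and then $A=\operatorname{diag}(\sqrt N,0,\dots,0)$. With $c$ the first column of $W$,
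$$\alpha_N+\beta_N=\tfrac N{N-1}\big(\mathbb E\,\tau[(WW^\top)^2]-\mathbb E|w_1|^4\big)\to-s_1,$$
$$\alpha_N+\beta_N/N=N^2\,\mathbb E[c_1^2c_2^2]=\tfrac N{N+2}\,\mathbb E|c|^4\to1.$$
Thus $\alpha_N\to1$ and $\beta_N\to-1-s_1$. ∎

**Lemma 2 (one reflection).** *Let $\bar W$ satisfy (W), let $\mathbf g\sim\mathcal N(0,I)$, and let $|\mathbf h|^2/N\to Q$ in $L^1$, with $\bar W,\mathbf g,\mathbf h$ independent. Let $H$ be the hyperplane reflection exchanging $\bar W\mathbf h$ and $|\bar W\mathbf h|\,\mathbf g/|\mathbf g|$, with $H=I$ if they coincide. Put $W=H\bar W$. Then, given $\mathbf h$, the matrix $W$ has the law of $\bar W$. Moreover*
$$W\approx\bar W,\qquad\|W\mathbf h-\sqrt Q\,\mathbf g\|_2\to0.$$

*Proof.* Fix $\mathbf h$. For orthogonal $O$, replacing $(\bar W,\mathbf g)$ by the equally distributed pair $(O\bar W,O\mathbf g)$ replaces $W$ by $OW$. So $W$ is left invariant. By polar decomposition, the law of a left invariant matrix $X$ is determined by that of $X^\top X$. Since $W^\top W=\bar W^\top\bar W$, the laws agree.

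Next, $\|H-I\|_2^2\le4/N$, so $H\approx I$ and $W\approx\bar W$. Finally,
$$|W\mathbf h-\sqrt Q\,\mathbf g|=\big|\,|\bar W\mathbf h|-\sqrt Q\,|\mathbf g|\,\big|.$$
Here $|\bar W\mathbf h|$ is distributed as $|\mathbf h|$ times an independent column length. After division by $\sqrt N$, both terms on the right therefore tend to $\sqrt Q$ in $L^2$. ∎

### 3.2. MinimalRNN

#### 3.2.1. Mean-Field Theory

Let $\sigma$ be the logistic function, so that $\sigma'=\sigma(1-\sigma)$. The untied minimalRNN with embedded inputs $\mathbf x^t$ is
$$\mathbf e^t=\sigma_wW_t\mathbf h^{t-1}+V_t\mathbf x^t+\mathbf b^t,\qquad \mathbf u^t=\sigma(\mathbf e^t),\qquad \mathbf h^t=\mathbf u^t\odot\mathbf h^{t-1}+(1-\mathbf u^t)\odot\mathbf x^t.$$
Its end-to-end Jacobian is $J=\partial\mathbf h^T/\partial\mathbf h^0=J_T\cdots J_1$, where
$$J_t=D_{\mathbf u^t}+D_{\mathbf d^t}W_t,\qquad \mathbf d^t=\sigma_w\,\mathbf u^t\odot(1-\mathbf u^t)\odot(\mathbf h^{t-1}-\mathbf x^t).$$

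**(M)** The following are mutually independent:

- the matrices $W_t$, which are copies of a matrix satisfying (W);
- the entries of the $V_t$, with law $\mathcal N(0,\sigma_v^2/N)$, and of the $\mathbf b^t$, with law $\mathcal N(\mu_b,\sigma_b^2)$;
- the entries of the $\mathbf x^t$, which are copies of a centered variable $x$ of variance $R>0$;
- the entries of $\mathbf h^0$, which are copies of a centered variable $h_0$ of variance $Q^*$.

The variables $x$ and $h_0$ have all moments finite, and $Q^*$ solves
$$Q^*=Q^*\,\mathbb Eu^2+R\,\mathbb E(1-u)^2,\qquad u=\sigma(\sqrt{q^*}z+\mu_b),\qquad q^*=\sigma_w^2Q^*+\sigma_v^2R+\sigma_b^2,\tag{5}$$
with $z\sim\mathcal N(0,1)$.

Since $0<(1-u)^2\le1-u^2$, every solution of (5) lies in $(0,R]$, and one exists by the intermediate value theorem.

The limit is described by a single *neuron*. Take independent copies $u_t$ of $u$ and $x_t$ of $x$, independent of $h_0$, and set
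$$h_t=u_th_{t-1}+(1-u_t)x_t,\qquad d_t=\sigma_wu_t(1-u_t)(h_{t-1}-x_t).\tag{6}$$
By (5), each $h_t$ is centered with variance $Q^*$. The following constants, which are those of CPS, therefore do not depend on $t$:
$$\mu_1=\mathbb Eu_t^2,\qquad\mu_2=\mathbb Ed_t^2=\sigma_w^2(Q^*+R)\,\mathbb E\,\sigma'(\sqrt{q^*}z+\mu_b)^2,\qquad\chi_1=\mu_1+\mu_2.$$

**Lemma 3 (decoupling).** *Under (M), the network can be coupled to $N$ independent neurons $(\bar{\mathbf u}^t,\bar{\mathbf d}^t,\bar{\mathbf h}^t)_{t\le T}$ and to independent copies $\bar W_t$ of $W$, independent of the neurons, so that*
$$\mathbf h^t\approx\bar{\mathbf h}^t,\qquad J_t\approx\bar J_t:=D_{\bar{\mathbf u}^t}+D_{\bar{\mathbf d}^t}\bar W_t.$$

*Proof.* Draw $\mathbf h^0$, the inputs, the biases, the $\bar W_t$ and standard Gaussian vectors $\mathbf g^t,\mathbf k^t$, all independently. Realize $V_t\mathbf x^t$ as $\sigma_v|\mathbf x^t|N^{-1/2}\mathbf k^t$. Build $W_t$ from $(\bar W_t,\mathbf g^t,\mathbf h^{t-1})$ as in Lemma 2. Given the past, these have the required laws, so we have constructed the network in (M).

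Drive the neurons by the same inputs and initial state, with gates $\bar{\mathbf u}^t=\sigma(\bar{\mathbf e}^t)$, where
$$\bar{\mathbf e}^t=\sigma_w\sqrt{Q^*}\,\mathbf g^t+\sigma_v\sqrt R\,\mathbf k^t+\mathbf b^t.$$
They do not involve any $\bar W_s$.

Suppose $\mathbf h^{t-1}\approx\bar{\mathbf h}^{t-1}$. Then $|\mathbf h^{t-1}|^2/N\approx Q^*$, and also $|\mathbf x^t|^2/N\approx R$. Lemma 2 gives $W_t\approx\bar W_t$ and $\|\mathbf e^t-\bar{\mathbf e}^t\|_2\to0$. As $\sigma$ is bounded and Lipschitz, $\mathbf u^t\approx\bar{\mathbf u}^t$. Both $\mathbf h^t$ and $J_t$ are polynomials in $\mathbf u^t,\mathbf h^{t-1},\mathbf x^t,W_t$, which closes the induction. ∎

#### 3.2.2. Dynamical Isometry

We now compute what one decoupled step does to the diagonal and the second moment of a symmetric matrix.

**Lemma 4 (one step).** *Let $(a_i,u_i,d_i)_{i\le N}$ be i.i.d. copies of any triple $(a,u,d)$ with all moments finite and $\mathbb Ea=1$. Put $\mu_1=\mathbb Eu^2$ and $\mu_2=\mathbb Ed^2$. Let $A$ be bounded and symmetric, with $\Delta A\approx D_{\mathbf a}$. Suppose that $\mathbf u$ is independent of $(A,\mathbf a)$, and that $W$ satisfies (W) and is independent of $(A,\mathbf a,\mathbf u,\mathbf d)$. Then*
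$$B=(D_{\mathbf u}+D_{\mathbf d}W)\,A\,(D_{\mathbf u}+D_{\mathbf d}W)^\top$$
*satisfies $\Delta B\approx D_{\mathbf u}^2D_{\mathbf a}+D_{\mathbf d}^2$ and*
$$\mathbb E\tau(B^2)=(\mu_1+\mu_2)^2\,\mathbb E\tau(A^2)+2\mu_1\mu_2-s_1\mu_2^2+\operatorname{Var}(u^2a+d^2)-\mu_1^2\operatorname{Var}a+o(1).\tag{7}$$

*Proof.* The entries of $B$ are
$$B_{ij}=u_iu_jA_{ij}+u_id_j(Aw_j)_i+d_iu_j(Aw_i)_j+d_id_j\,w_i^\top Aw_j.\tag{8}$$
We apply Lemma 1 conditionally on everything except $W$.

*On the diagonal*, (1) gives $\Delta(WA)\approx0$, and (2) gives $\Delta(WAW^\top)\approx\tau A\approx1$. This proves the claim about $\Delta B$. The diagonal thus contributes $\mathbb E(u^2a+d^2)^2+o(1)$ to $\mathbb E\tau(B^2)=N^{-1}\sum_{i,j}\mathbb EB_{ij}^2$.

*Off the diagonal*, multiply $w_i$ and $w_j$ by signs $\varepsilon_i$ and $\varepsilon_j$. This preserves the law of $W$, and it multiplies the four terms of (8) by $1,\varepsilon_j,\varepsilon_i,\varepsilon_i\varepsilon_j$. The terms are therefore orthogonal in $L^2$, and we may add their mean squares. Put $M=\mathbb E\tau(A^2)$. Up to $o(1)$, the contributions to $N^{-1}\sum_{i\ne j}\mathbb EB_{ij}^2$ are
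$$\begin{aligned}
\text{first term:}&\quad\mu_1^2\,\mathbb E\big[\tau(A^2)-\tau((\Delta A)^2)\big]&&=\mu_1^2\,(M-\mathbb Ea^2),\\
\text{second and third, each, by (1):}&\quad\mathbb E\big[\tau(D_{\mathbf d}^2)\,\tau(D_{\mathbf u}^2A^2)\big]&&=\mu_1\mu_2M,\\
\text{fourth, by (3):}&\quad\mathbb E\big[\tau(D_{\mathbf d}^2)^2\,\big(\tau(A^2)-(1+s_1)(\tau A)^2\big)\big]&&=\mu_2^2\,(M-1-s_1).
\end{aligned}$$
In the last two lines we restored the indices $i=j$, which costs $O(1/N)$ by boundedness. We then used $\tau(D_{\mathbf d}^2)\approx\mu_2$ and $\tau A\approx1$. The factors $\mu_1$ come from the independence of $\mathbf u$ and $A$. No independence of $\mathbf d$ from $\mathbf u$ or $A$ is used.

Adding the contributions gives (7), because $\mathbb Ea=1$ and $\mathbb E(u^2a+d^2)=\mu_1+\mu_2$. ∎

To record the normalized diagonal, give the neuron (6) one more coordinate:
$$a_0=1,\qquad\chi_1a_t=u_t^2a_{t-1}+d_t^2.\tag{9}$$
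Then $\mathbb Ea_t=1$ for every $t$. Set
$$\gamma_t=\chi_1^2\operatorname{Var}a_t-\mu_1^2\operatorname{Var}a_{t-1}.$$

**Theorem 5.** *Assume (M). For every $T\ge1$, the limits $m_k=\lim_{N\to\infty}\mathbb E\,\tau[(JJ^\top)^k]$ exist for $k=1,2$, and*
$$m_1=\chi_1^T,\qquad m_2=\chi_1^{2T}\left(1+\sum_{t=1}^T\frac{2\mu_1\mu_2-s_1\mu_2^2+\gamma_t}{\chi_1^2}\right).\tag{10}$$
*The limiting spectral variance of $JJ^\top$ is $\sigma^2_{JJ^\top}=m_2-\chi_1^{2T}$.*

*Proof.* Let $A_0=I$ and $\chi_1A_t=\bar J_tA_{t-1}\bar J_t^\top$. By Lemma 3, $JJ^\top\approx\chi_1^TA_T$. Let $\bar{\mathbf a}^t$ collect the variables (9) of the $N$ neurons.

The gate $\bar{\mathbf u}^t$ is independent of $(A_{t-1},\bar{\mathbf a}^{t-1})$. The matrix $\bar W_t$ is independent of the neurons and $A_{t-1}$ jointly. So Lemma 4 applies inductively. It gives $\Delta A_t\approx D_{\bar{\mathbf a}^t}$, hence $\tau A_t\approx1$, and
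$$\mathbb E\tau(A_t^2)=\mathbb E\tau(A_{t-1}^2)+\frac{2\mu_1\mu_2-s_1\mu_2^2+\gamma_t}{\chi_1^2}+o(1).$$
Sum over $t$. ∎

CPS take the existence of a limiting spectral density for granted, and we do not need it. Since $J$ is bounded, the averaged spectral distributions of $JJ^\top$ are tight, and every weak limit has the moments (10). Supplement A reduces $\gamma_t$ to one-dimensional Gaussian integrals.

The consequences for gating now concern only the scalar neuron. The critical initialization of CPS (their Algorithm 1) takes $q^*,\mu_b,R$ and sets
$$Q^*=\frac{R\,\mathbb E(1-u)^2}{1-\mu_1},\quad\sigma_w^2=\frac{1-\mu_1}{(Q^*+R)\,\mathbb E[u^2(1-u)^2]},\quad\sigma_v^2=\frac{q^*-\sigma_w^2Q^*}{R},\quad\sigma_b=0.\tag{11}$$
Provided $\sigma_v^2\ge0$, this solves (5) with $\chi_1=1$.

**Corollary 6.** *Assume (M), and fix the input law and the weight ensemble.*

*(a) Fix $T,\sigma_w,\sigma_v,\sigma_b$, and let $\mu_b\to\infty$ with $\mathbb Eh_0^4$ bounded. Then $m_1\to1$ and $\sigma^2_{JJ^\top}\to0$, whatever the value of $s_1$.*

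*(b) If $\chi_1=1$, then $cT\le\sigma^2_{JJ^\top}\le CT$ with constants $c,C>0$ independent of $T$.*

*(c) Fix $q^*>1$, use (11) with $h_0\sim\mathcal N(0,Q^*)$, and let $\mu_b\to\infty$. Then eventually $\sigma_v^2>0$, the number $\delta=1-\mu_1$ is of order $e^{-\mu_b}$, and $\sigma^2_{JJ^\top}=T\,(2\delta+O(\delta^2))$ uniformly in $T$.*

*Proof.* Convexity in (6) gives $\mathbb Eh_t^4\le\max(\mathbb Eh_0^4,\mathbb Ex^4)$.

(a) Since $Q^*\le R$, the variance $q^*$ stays bounded. So $u_t\to1$ in every $L^p$ with $p<\infty$, and $d_t\to0$ in $L^4$. Hence $\mu_1\to1$ and $\mu_2\to0$. By (9), $a_t\to1$ in $L^2$, so $\gamma_t\to0$.

(b) Here $\mu_2=1-\mu_1=\delta>0$. Let $\eta=\sup_t\|d_t^2\|_2<\infty$. We have $\|u^2\|_2\le\sqrt{\mu_1}\le1-\delta/2$. So (9) gives $\|a_t\|_2\le(1-\delta/2)\|a_{t-1}\|_2+\eta$, and therefore
$$\|a_t\|_2\le\max(1,2\eta/\delta).\tag{12}$$
Now (10) reads
$$\sigma^2_{JJ^\top}=T(2\mu_1\mu_2-s_1\mu_2^2)+\operatorname{Var}a_T+(1-\mu_1^2)\sum_{t<T}\operatorname{Var}a_t,$$
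and both bounds follow.

(c) This refinement is proved in Supplement B. ∎

## 4. Comparison with the Printed Formula

Equation (12) of CPS asserts that the spectral variance is
$$\chi_1^{2T}\left(1+T\,\frac{2(\mu_1-s_1)\mu_2+\sigma_1^2+\sigma_2^2}{\chi_1^2}\right),\tag{13}$$
where $\sigma_1^2=\operatorname{Var}(u^2)$ and $\sigma_2^2=\sigma_w^4\big((Q^*)^2+R^2\big)\,\mathbb E[u^4(1-u)^4]-\mu_2^2$.

**Counterexamples.** Take $\sigma_w=0$ and $\sigma_b>0=\sigma_v$. Then $J$ is diagonal, and each diagonal entry is a product of $T$ independent gates. At every width the second moment is $(\mu_1^2+\sigma_1^2)^T$, with $\sigma_1>0$.

- At $T=1$, (13) equals $\mu_1^2+\sigma_1^2$, whereas the variance is $\sigma_1^2$.
- If (13) is read as the second moment, it misses a term $\sigma_1^4$ at $T=2$.

The formula also fails at criticality. In Corollary 6(c) with Gaussian weights, (13) has slope at least $4\delta-O(\delta^2)$ in $T$, while the true slope is $2\delta+O(\delta^2)$.

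**What changes.** Expanding the definition of $\gamma_t$ gives
$$\gamma_t=\sigma_1^2\,\mathbb Ea_{t-1}^2+\operatorname{Var}(d_t^2)+2\operatorname{Cov}(u_t^2a_{t-1},d_t^2).\tag{14}$$
Thus (13) needs four repairs.

1. Its leading $1$ belongs to the second moment, not to the variance.
2. The term $-2s_1\mu_2$ should be $-s_1\mu_2^2$.
3. In $\sigma_2^2$, the factor $(Q^*)^2+R^2$ should be $\mathbb E(h_{t-1}-x_t)^4$, so that $\sigma_2^2=\operatorname{Var}(d_t^2)$.
4. The sum $\sigma_1^2+\sigma_2^2$ should be (14). The two agree if one sets $a_{t-1}=1$ and ignores the correlation between $u_t^2$ and $d_t^2$.

**The free idealization.** Our proof also covers the model in which the fourth repair is unnecessary. Take all the $u_i^t$ and $d_i^t$ independent of one another and of the weights, with time-independent laws having all moments. Insert an independent Haar rotation after each step. A rotation is the case $u=0$, $d=1$, $s_1=0$ of Lemma 4, so it resets $a$ to $1$ and preserves the second moment. Iterating (7) gives
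$$m_2=\chi_1^{2T}\left(1+T\,\frac{2\mu_1\mu_2-s_1\mu_2^2+\operatorname{Var}(u^2)+\operatorname{Var}(d^2)}{\chi_1^2}\right),$$
which is (13) with the first three repairs.

**The ungated case.** For $u=0$ no rotations are needed, and (7) gives $m_2=\chi_1^{2T}\big(1+T(\mathbb Ed^4/\chi_1^2-1-s_1)\big)$. This agrees with the feed-forward formula of Pennington et al. (2018).

## 5. Discussion

Two moments of the untied minimalRNN Jacobian follow from a reflection and a sign symmetry, once the diagonal of $JJ^\top$ is carried through the recursion. The corrected formula supports the account of gating given by CPS. In the regime of Corollary 6(c), Gaussian and orthogonal weights even have the same variance to leading order, which is consistent with the similar training speeds that CPS observed. Our results take the width to infinity before the depth. They do not address tied recurrent weights, temporally correlated inputs or training itself.

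# Supplemental Material

Nothing below is used in the proof of Theorem 5.

## A. Diagonal Recurrence Relation

Put $I_{jk}=\mathbb E[u^j(1-u)^k]$ and $\kappa=\mathbb Ex^4$. Let
$$K_t=\mathbb Eh_t^4,\qquad C_t=\mathbb E[a_th_t^2],\qquad P_t=\mathbb Ea_t^2,$$
so that $C_0=Q^*$ and $P_0=1$. The variables $u_t$, $x_t$ and the pair $(h_{t-1},a_{t-1})$ are independent, and $x_t$ and $h_{t-1}$ are centered. Expanding (6) and (9) therefore gives
$$\begin{aligned}
K_t&=I_{40}K_{t-1}+6I_{22}Q^*R+I_{04}\kappa,\\
\chi_1C_t&=I_{40}C_{t-1}+I_{22}R+\sigma_w^2\big[I_{42}(K_{t-1}+Q^*R)+I_{24}(\kappa+Q^*R)-4I_{33}Q^*R\big],\\
\chi_1^2P_t&=I_{40}P_{t-1}+2\sigma_w^2I_{42}(C_{t-1}+R)+\sigma_w^4I_{44}(K_{t-1}+6Q^*R+\kappa).
\end{aligned}$$
This triangular system determines $\gamma_t=\chi_1^2(P_t-1)-\mu_1^2(P_{t-1}-1)$.

## B. Critical Initialization at Large Bias

We prove Corollary 6(c). All constants are independent of $t$ and of large $\mu_b$.

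By dominated convergence, $e^{k\mu_b}I_{jk}\to e^{k^2q^*/2}$. Hence $\delta=I_{01}+I_{11}\asymp e^{-\mu_b}$ and $I_{jk}\asymp\delta^k$. From (11),
$$Q^*\asymp\delta,\qquad\sigma_w^2\asymp\delta^{-1},\qquad\sigma_w^2Q^*=\frac{RI_{02}}{(Q^*+R)I_{22}}\to1.$$
As $q^*>1$, eventually $\sigma_v^2>0$.

We have $K_0=3(Q^*)^2$, and Supplement A gives $K_t\le(1-\delta)K_{t-1}+O(\delta^3)$. So $K_t=O(\delta^2)$. Also $\eta^2=O(\sigma_w^4I_{44})=O(\delta^2)$, so $\|a_t\|_2=O(1)$ by (12). Finally, $\sigma_1^2\le\mathbb E(1-u^2)^2=O(\delta^2)$.

The first two terms of (14) are thus $O(\delta^2)$. For the third, note that the conditional mean of $d_t^2$ given the past is $\sigma_w^2I_{22}(h_{t-1}^2+R)$. Therefore
$$\operatorname{Cov}(u_t^2a_{t-1},d_t^2)=\operatorname{Cov}\big((u_t^2-\mu_1)a_{t-1},d_t^2\big)+\mu_1\sigma_w^2I_{22}\operatorname{Cov}(a_{t-1},h_{t-1}^2).$$
By Cauchy–Schwarz, its absolute value is at most
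$$\|a_{t-1}\|_2\big(\sigma_1\eta+\sigma_w^2I_{22}\sqrt{K_{t-1}}\big)=O(\delta^2).$$
So $\gamma_t=O(\delta^2)$. Since $2\mu_1\mu_2-s_1\mu_2^2=2\delta+O(\delta^2)$, the claim follows from (10). ∎

## C. Off-Diagonal Recurrence Relation

For completeness we justify the forward recursion of CPS, which concerns Gaussian weights. Run two copies of the untied network with the same parameters. Assume that the input pairs $(x^t_{i,1},x^t_{i,2})$ are centered, i.i.d. in $i$ and independent in $t$, with covariance matrix $\mathbf R^t$. Assume that the initial pairs are centered and i.i.d. with covariance matrix $\mathbf Q^0$. Inputs, initial states and parameters are independent, and all moments are finite. Define
$$\mathbf q^t=\sigma_w^2\mathbf Q^{t-1}+\sigma_v^2\mathbf R^t+\sigma_b^2\mathbf 1\mathbf 1^\top,$$
$$Q^t_{kl}=Q^{t-1}_{kl}\,\mathbb E[\sigma(e_k)\sigma(e_l)]+R^t_{kl}\,\mathbb E[(1-\sigma(e_k))(1-\sigma(e_l))],\tag{15}$$
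where $(e_1,e_2)\sim\mathcal N(\mu_b\mathbf 1,\mathbf q^t)$. We claim that $\mathbf h^t_k\cdot\mathbf h^t_l/N\approx Q^t_{kl}$.

Given the past and the inputs, the pairs of pre-activations can be written as $\mu_b\mathbf 1+(\hat{\mathbf q}^t)^{1/2}g_i^t$. Here the $g_i^t\in\mathbb R^2$ are fresh standard Gaussians, and $\hat{\mathbf q}^t$ is $\mathbf q^t$ with empirical second moments in place of $\mathbf Q^{t-1}$ and $\mathbf R^t$. Compare with the i.i.d. neuron pairs driven by $\mu_b\mathbf 1+(\mathbf q^t)^{1/2}g_i^t$, whose covariances obey (15) exactly. If the states agree with these neurons in the sense of $\approx$ at time $t-1$, then $\hat{\mathbf q}^t\to\mathbf q^t$ in $L^2$, and the square roots converge too. As in Lemma 3, the gates and states then agree at time $t$. The claim follows by induction and the law of large numbers.

Now hold the diagonal entries at $Q^*$ and $R$. Price's identity (1958) states that $\partial_{q_{12}}\mathbb E[f(e_1)f(e_2)]=\mathbb E[f'(e_1)f'(e_2)]$ for smooth bounded $f$ with bounded derivatives. So the map $Q_{12}^{t-1}\mapsto Q_{12}^t$ has slope
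$$\chi_c=\mathbb E[\sigma(e_1)\sigma(e_2)]+\sigma_w^2\,(Q_{12}^{t-1}+R^t_{12})\,\mathbb E[\sigma'(e_1)\sigma'(e_2)].$$
For $\sigma_b=0$ and at a fixed point, this is eq. (9) of CPS.

When the inputs and states are perfectly correlated, the one-sided slope equals $\chi_1$. By Theorem 5 this is also the growth factor of $m_1$, which is the forward–backward duality. Finally, $|Q^{t-1}_{12}|$ and $|R^t_{12}|$ are at most $R$. So with $\sigma_w,\sigma_v,\sigma_b$ fixed, $\chi_c\to1$ as $\mu_b\to\infty$, uniformly in the input correlation, as CPS observed.
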